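\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}

\title{\bfseries Exponential Forgetting and Optimal Pointwise Forecasting for Every Finite Hidden Markov Model}
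\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exponential forgetting in hidden Markov models is usually derived from positivity, merging or observability assumptions. Without them, the posterior law of the hidden regime may remember its initial value forever. This paper shows that predictions forget exponentially fast all the same, in every model with finitely many regimes and symbols. In particular, Birch's 1962 bounds on the entropy rate always converge exponentially. We then solve Cover's pointwise forecasting problem for this class. One forecaster, which knows only the alphabet, estimates the conditional law of the next symbol with error $O(\ln n\sqrt{\ln\ln n/n})$ almost surely, for every finite model and every initial law. No forecaster has a better rate, even with two hidden regimes. The starting point is a determinant identity that is multiplicative along the observed sequence. A recent factorization of deployment risk into composition mismatch and regime sensitivity is a special case.
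\end{abstract}

\section{Introduction}\label{sec:intro}

Methods for regime-switching data commonly take for granted that a short recent window carries almost all the information about what comes next. Entropy computations, truncated likelihoods and plug-in forecasts all rely on this. The usual justification is that the posterior law of the hidden regime, called the filter, forgets its starting point at an exponential rate. That argument is available when the transition and emission probabilities are positive \citep{atar1997,legland2000}.

Many models contain zeros by design. Constrained codes forbid some transitions, and a sensor may report a deterministic function of the state. In such models the filter need not forget at all, even if the hidden chain mixes quickly \citep{kaijser1975}. Two classical questions are affected, and to our knowledge both have remained open for general finite models.

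The first concerns the entropy rate, for which no tractable general formula is known \citep{blackwell1957}. \citet{birch1962} enclosed it between two conditional entropies and proved, under a positivity assumption, that they approach each other exponentially. Later work weakened the assumption \citep{travers2011,travers2014}. Can it be removed?

The second is due to \citet{cover1975}. Can an observer who does not know the law of a process estimate $\Prob(X_{n+1}=\cdot\mid X_1,\dots,X_n)$ with an error that tends to zero almost surely? This is possible for Markov chains of unknown finite order. It is impossible for functions of Markov chains with countably many states \citep{ryabko1988}. Finite hidden Markov models lie between the two.

This paper answers both questions affirmatively, using an identity that has a counterpart in the study of distribution shift. \citet{poudel2026} writes the gap between future risk and training risk in a two-regime environment as the product of a \emph{composition mismatch} and a \emph{regime sensitivity}. He then measures the difference between regimes only through the events that matter for prediction. In these terms, the examples without filter stability are those in which the first factor persists, and we study the product instead. It is a $2\times2$ determinant, and after the directions with no sensitivity are discarded it evolves by matrix multiplication (Lemma~\ref{lem:gap}).

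From this identity we obtain an exponential forgetting bound with explicit constants (Theorem~\ref{thm:forget}), which settles the first question (Corollary~\ref{cor:entropy}). We combine it with a countable covering of the model class to build a universal forecaster (Theorem~\ref{thm:main}). A two-regime construction shows that its rate is optimal up to a constant factor (Theorem~\ref{thm:lower}). The upper bounds allow zeros, periodicity, reducibility and non-identifiable parameters. The forecaster is a theoretical construction, and we make no claim about its computational cost.

\section{Related Study}

\subsection{Entropy approximations and finite windows}

For a stationary model with $k$ hidden states, the chain rule shows that the errors of the window-$\ell$ entropy approximations sum to at most $\ln k$. They are therefore $o(1/\ell)$. The same information bound underlies the short-memory predictors of \citet{sharan2018}. Exponential rates have required more structure. Besides the positive case, they are known when the current state and the emitted symbol determine the next state \citep{travers2011}. They are also known when any two states can reach a common state while emitting the same word \citep{travers2014}. The last result is the closest predecessor of Corollary~\ref{cor:entropy}, which needs no such condition.

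\subsection{Filter stability and observability}

\citet{chigansky2010} characterized the finite models whose filter is uniquely ergodic. Predictions behave better than filters, since they merge under absolute continuity alone \citep{blackwell1962}. Building on this, \citet{vanhandel2009} proved stability, without a rate, on the subspace of observable functions. Our sensitivity space is that subspace, and its linear algebra goes back to \citet{koopmans1957}. \citet{golowich2023} obtain an exponential rate when the observations distinguish all mixtures of states. Their dependence on the number of states is much better than ours, but their hypothesis excludes many models.

Exterior products are an established tool for filter stability \citep{atar1997}. The device of upgrading convergence to exponential convergence through a submultiplicative sum of exterior powers is taken from \citet{benoist2019}, who use it for quantum trajectories under a purification hypothesis. Our contribution at this step is to show that, on the sensitivity space, the corresponding sum drops below one in every model, within an explicit time.

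\subsection{Universal forecasting of stationary processes}

\citet{ornstein1978} solved the backward form of Cover's problem, in which the forecast time is fixed and the past grows. \citet{bailey1976} and \citet{ryabko1988} showed that the forward form has no solution over all stationary ergodic processes; see also \citet{gyorfi1998}. Positive results average over time, weaken the mode of convergence, forecast only at selected times, or restrict the class. \citet{morvai2021} give a survey. For finite-order Markov chains, a consistent order estimator \citep{csiszar2000} reduces the problem to counting.

For hidden Markov models, the spectral method of \citet{hsu2012} needs rank conditions. The closest result without such conditions is that of \citet{han2024}, who obtain expected Kullback--Leibler risk $O(\ln n/n)$ for stationary models of a given size. This bound is not summable in $n$, so it leaves open whether large errors recur forever along a trajectory. Our rule for choosing among countably many closed classes follows the testing principle of \citet{dembo1994}. The iterated logarithm in our lower bound is an instance of a phenomenon known since \citet{farrell1964}.

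\subsection{Regime mismatch in generalization bounds}

Lemma~4.1 of \citet{poudel2026} states that
$R_{\mathrm{future}}-R_{\mathrm{mix}}=(p_{01}-\pi)(R_1-R_0)$, where $p_{01}$ and $\pi$ are the future and training weights of the crisis regime. That paper bounds the second factor using the restricted divergence of \citet{bendavid2010} and applies the identity once, at deployment. It does not treat forgetting, entropy or universal forecasting. Lemma~\ref{lem:gap} contains the identity as a special case and applies after every observed word. We do not attempt to recover the regime composition, which in our generality may be impossible.

\section{Problem Setup and Notation}\label{sec:setup}

The alphabet $\A$ is finite. We write $X_s^t=(X_s,\dots,X_t)$, $|w|$ for the length of a word, and $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. Entropies are in nats.

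\begin{definition}[Regime model]\label{def:model}
A model with $k$ regimes is a family $M=(M_a)_{a\in\A}$ of nonnegative $k\times k$ matrices whose sum $T$ is stochastic. The initial regime $Z_0$ has law $\alpha$, a row vector. Given the past and $Z_{t-1}=i$, the pair $(X_t,Z_t)$ equals $(a,j)$ with probability $M_a(i,j)$. Only $X_1,X_2,\dots$ is observed. Its law $P_\alpha$ satisfies
\[
 P_\alpha(w)=\alpha M_w\one,\qquad M_w=M_{w_1}\cdots M_{w_\ell}\quad(w\in\A^\ell).
\]
We write $P_i$ when $Z_0=i$, and $P(a\mid w)=P(wa)/P(w)$ for any law $P$.
\end{definition}

Models in which regime $j$ emits from a law $e_j$ correspond to $M_a(i,j)=T(i,j)e_j(a)$. This includes all functions of finite Markov chains.

\begin{definition}[Composition and future law]\label{def:future}
If $P_\alpha(w)>0$, the regime composition after $w$ is $\alpha^w=\alpha M_w/P_\alpha(w)$. The conditional law of the entire future is $P_\alpha^w=P_{\alpha^w}$. For an event $E\subseteq\A^{\mathbb N}$, the column vector $R_E=(P_i(E))_i$ lists its risk in each regime. Terms that condition on a word of probability zero are omitted from sums.
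\end{definition}

\begin{definition}[Sensitivity space]\label{def:W}
Let $W\subseteq\R^k$ be the span of the vectors $M_u\one$ over all words $u$, and let $\Pi$ be the orthogonal projection onto $W$.
\end{definition}

\begin{definition}[Minors]\label{def:minors}
For $x,y\in\R^k$, put $x\wedge y=(x_iy_j-x_jy_i)_{i<j}$. For a $k\times k$ matrix $B$ with rows $v_i$, let $C(B)$ be the matrix with rows $v_i\wedge v_j$, $i<j$.
\end{definition}

\begin{definition}[Forecaster and target rate]\label{def:forecaster}
A forecaster assigns a probability vector $\widehat p(\cdot\mid w)$ on $\A$ to each word $w$. For $n\ge3$, put
\[
 \eps_n=\ln n\,\sqrt{\frac{\ln\ln n}{n}}.
\]
\end{definition}

\section{Theory}\label{sec:theory}

We first state the identity, then derive forgetting from it, and then turn to forecasting. All proofs are in Appendix~\ref{app:proofs}.

\subsection{The mismatch--sensitivity decomposition}

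\begin{lemma}[Multiplicative gap identity]\label{lem:gap}
For all initial laws $\alpha,\beta$, every word $w$ possible under both, and every event $E$,
\[
 P_\alpha(w)P_\beta(w)\bigl(P_\alpha^w(E)-P_\beta^w(E)\bigr)
 =\underbrace{(\alpha\wedge\beta)}_{\text{mismatch}}\;C(M_w\Pi)\;
  \underbrace{(R_E\wedge\one)}_{\text{sensitivity}}.
\]
Moreover, $C(M_{vw}\Pi)=C(M_v\Pi)\,C(M_w\Pi)$ for all words $v,w$.
\end{lemma}

With two regimes, the empty word, $\alpha=(1-p_{01},p_{01})$ and $\beta=(1-\pi,\pi)$, this is the identity of \citet{poudel2026}. The middle factor describes what the observations do to the mismatch. The lemma would also hold without $\Pi$, but the bound below would then be out of reach (Section~\ref{sec:validation}).

\subsection{Explicit forgetting constants}

\begin{definition}[Visibility and memory length]\label{def:gamma}
Put
\[
 \gamma=\min_{x\in W,\ \|x\|=1}\ \sum_{|u|=k}\bigl|x^\top M_u\one\bigr|,
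 \qquad L=k\bigl\lceil 8k^8/\gamma^2\bigr\rceil .
\]
\end{definition}

Because the minimum is taken only over $W$, we have $\gamma>0$ in every model; see (F1) in Appendix~\ref{app:proofs}.

\begin{theorem}[Exponential forgetting]\label{thm:forget}
For every model with $k$ regimes, all initial laws $\alpha,\beta$, and all $\ell\ge0$,
\[
 \sum_{|w|=\ell}\sqrt{P_\alpha(w)\,P_\beta(w)\,\dTV(P_\alpha^w,P_\beta^w)}
 \ \le\ 2k^{3/2}\,2^{-\ell/L}.
\]
\end{theorem}

Thus a typical long word either discredits one of the two initial laws or makes them agree about the whole future.

\begin{corollary}[Value of an old regime]\label{cor:oracle}
For every initial law $\alpha$ and all $n\ge\ell\ge0$,
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item $\E_\alpha\,\dTV\bigl(P_\alpha^{X_1^n},\,P_{Z_{n-\ell}}^{X_{n-\ell+1}^n}\bigr)\le2k^2\,2^{-\ell/L}$;
\item $I(Z_0;X_{\ell+1}^\infty\mid X_1^\ell)\le4k^2\,2^{-\ell/L}$.
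\end{enumerate}
\end{corollary}

\begin{corollary}[Birch's bounds always converge exponentially]\label{cor:entropy}
For every stationary finite model, the entropy rate $h$ satisfies
\[
 H(X_{\ell+1}\mid X_1^\ell,Z_0)\ \le\ h\ \le\ H(X_{\ell+1}\mid X_1^\ell),
\]
and the two bounds differ by at most $4k^2\,2^{-\ell/L}$.
\end{corollary}

\subsection{Estimation of the observed law}

The parameters of a model cannot in general be recovered. Nor is it enough to estimate word probabilities with small additive error, since a forecast is a ratio of two very small probabilities. We therefore cover the model class by pieces on which additive accuracy implies multiplicative accuracy.

\begin{definition}[Frequencies and window error]\label{def:freq}
For $[0,1]$-valued functions on nonempty words, let
$d(P,Q)=\sup_w2^{-|w|}|P(w)-Q(w)|$. Let $F_n(w)$ be the number of occurrences of $w$ in $X_1^n$, divided by $n$. Let $\Sc$ be the set of laws $P_\pi$ of all finite models started from a strictly positive stationary vector $\pi$. For $P\in\Sc$ and $m\ge\ell\ge1$, put
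\[
 \Gamma_{\ell,m}(P)=\E_P\sum_{a\in\A}\bigl|P(a\mid X_1^m)-P(a\mid X_{m-\ell+1}^m)\bigr|.
\]
\end{definition}

\begin{lemma}[Countable covering]\label{lem:cover}
There are nonempty $d$-compact sets $K_1,K_2,\dots$ with union $\Sc$, and positive integers $c_1,c_2,\dots$, such that for all $P,Q\in K_j$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item $P(w)\le\exp\bigl(c_j\,|w|\,d(P,Q)\bigr)\,Q(w)$ for every word $w$;
\item $\Gamma_{\ell,m}(P)\le c_j\,2^{-\ell/c_j}$ for all $m\ge\ell\ge1$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Frequency estimation]\label{lem:freq}
Fix a model, an initial law, and a recurrent class of $T$ with stationary vector $\pi$. Almost surely on the event that $(Z_t)$ enters this class,
\[
 d(F_n,P_\pi)=O\bigl(\sqrt{\ln\ln n/n}\,\bigr).
\]
\end{lemma}

\subsection{Main forecasting bound}

\begin{definition}[The forecaster]\label{def:algorithm}
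Fix a covering as in Lemma~\ref{lem:cover}. Given $X_1^n$, take the least $j\le n$ with $d(F_n,K_j)\le n^{-1/3}$, and let $Q_n$ be a point of $K_j$ nearest to $F_n$. Put
\[
 \ell_n=\lceil3c_j\log_2n\rceil,\qquad
 \widehat p(a\mid X_1^n)=Q_n\bigl(a\mid X_{n-\ell_n+1}^n\bigr).
\]
If any of these quantities is undefined, output the uniform law.
\end{definition}

\begin{theorem}[Universal pointwise forecasting]\label{thm:main}
The forecaster of Definition~\ref{def:algorithm} depends only on $\A$. For every finite model and every initial law $\alpha$, almost surely,
\[
 \limsup_{n\to\infty}\ \frac1{\eps_n}\sum_{a\in\A}
 \bigl|\widehat p(a\mid X_1^n)-P_\alpha(a\mid X_1^n)\bigr|<\infty .
\]
\end{theorem}

The two factors of $\eps_n$ have separate origins. By Theorem~\ref{thm:forget}, a window of length $O(\ln n)$ suffices at all large times. By Lemmas~\ref{lem:cover} and~\ref{lem:freq}, each symbol of the window contributes a relative error $O(\sqrt{\ln\ln n/n})$.

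\subsection{Lower bound and the scope of optimality}

Take the alphabet $\{\sa,\sbb,\#\}$ and regimes $0,1$. For $\theta\in J=[3/4,4/5]$, let $P^{(\theta)}$ be the law of the model
\begin{equation}\label{eq:hard}
 M_{\sa}=\begin{pmatrix}\frac14&0\\[2pt]0&\frac{3\theta}4\end{pmatrix},\qquad
 M_{\sbb}=\begin{pmatrix}\frac14&0\\[2pt]0&\frac{3(1-\theta)}4\end{pmatrix},\qquad
 M_{\#}=\begin{pmatrix}\frac14&\frac14\\[2pt]\frac18&\frac18\end{pmatrix},
\end{equation}
started from its stationary vector $(1/3,2/3)$.

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every forecaster and Lebesgue-almost every $\theta\in J$, almost surely under $P^{(\theta)}$,
\[
 \limsup_{n\to\infty}\ \frac1{\eps_n}
 \bigl|\widehat p(\#\mid X_1^n)-P^{(\theta)}(\#\mid X_1^n)\bigr|\ \ge\ c .
\]
\end{theorem}

The process keeps producing stretches of logarithmic length in which the evidence for the two regimes nearly cancels. At the end of such a stretch, an error in $\theta$ is magnified by a factor of order $\ln n$.

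\begin{remark}[Binary alphabets]\label{rem:binary}
Encode $\sa,\sbb,\#$ as $00,01,1$. The coded sequence comes from a four-regime model started at a codeword boundary. The $n$th codeword ends at a time in $[n,2n]$, and a forecast of the symbol $1$ at that time is a forecast of $\#$. Since $\eps_n$ is eventually decreasing, the lower bound carries over. Hence the rate in Theorem~\ref{thm:main} is optimal whenever $|\A|\ge2$.
\end{remark}

\section{Analytical Validation}\label{sec:validation}

One exactly solvable family shows why $\Pi$ and $\gamma$ appear. Let the $Z_t$ be independent bits with $\Prob(Z_t=0)=\frac12+\delta$, and let $X_t=Z_{t-1}\oplus Z_t$. The hidden chain has spectral gap one for every $\delta$.

\subsection{A mismatch that never decays}

At $\delta=0$, each $M_w$ is $2^{-|w|}$ times a permutation matrix. Two initial compositions are permuted together and never approach each other, and $\sum_{|w|=\ell}\|C(M_w)\|^{1/2}=1$ for all $\ell$. On the other hand, $W$ consists of the constant vectors, so $C(M_w\Pi)=0$. The mismatch persists, but no event is sensitive to it.

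\subsection{The memory length is of order $\gamma^{-2}$}

Let $0<\delta\le1/10$, so that $W=\R^2$. Words of length one already give
\[
 \gamma\ \ge\ \min_{\|x\|=1}\max\bigl(|x_0+x_1|,\,2\delta|x_0-x_1|\bigr)\ \ge\ 2\delta .
\]
The choice $x=(1,-1)/\sqrt2$ shows that $\gamma\to0$ as $\delta\to0$.

Given $Z_0$, the bits $X_1\oplus\dots\oplus X_t$ are independent, and $Z_0$ fixes the sign of their bias. The full sequence therefore determines $Z_0$. Each bit contributes relative entropy $2\delta\ln\frac{1+2\delta}{1-2\delta}\le10\delta^2$ between the two cases. Consequently
\[
 I(Z_0;X_{\ell+1}^\infty\mid X_1^\ell)=H(Z_0)-I(Z_0;X_1^\ell)\ge\tfrac23-10\ell\delta^2\ge\tfrac12
 \qquad\text{for }\ell\le\frac1{15\gamma^2}.
\]
The power $\gamma^{-2}$ in $L$ thus cannot be improved, and the spectral gap cannot replace $\gamma$.

\section{Results}\label{sec:results}

Table~\ref{tab:results} compares the theorems with the earlier guarantees known to us that hold without structural assumptions on the model.

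\begin{table}[ht]
\centering
\caption{Guarantees for a fixed, arbitrary finite hidden Markov model. The entropy row and the earlier forecasting bound concern stationary models.}
\label{tab:results}
\small
\begin{tabular}{lll}
\toprule
Quantity & Earlier guarantee & This paper\\
\midrule
Entropy error, window $\ell$ & summable in $\ell$ & at most $4k^2\,2^{-\ell/L}$\\
Merging of predictions & convergence, no exponential rate & exponential, $L=O_k(\gamma^{-2})$\\
Forecast at time $n$ & expected KL risk $O(\ln n/n)$ & error $O(\eps_n)$ a.s., optimal\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

Failure of filter stability has been the main obstacle to a general theory of forgetting. Lemma~\ref{lem:gap} explains why it does not affect prediction. A mismatch that changes the law of the future is exposed to evidence every $k$ steps. A mismatch that is never exposed changes no forecast. Because there are finitely many regimes, the constant $\gamma$ separates these two cases, and multiplicativity turns the separation into an exponential rate.

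The forecasting results measure the cost of hiding the regime. For a finite-order Markov chain, order estimation and counting give the almost sure rate $\sqrt{\ln\ln n/n}$. Finitely many hidden regimes cost exactly one further factor $\ln n$ in the worst case. With countably many hidden regimes, consistency itself is lost \citep{ryabko1988}.

The results have limits. We have not optimized the power of $k$ in $L$. The constant in Theorem~\ref{thm:main}, and the time after which the bound applies, depend on the model and on the enumeration of the covering. We do not know whether a polynomial-time forecaster attains the same rate on the whole class.

\section{Conclusion}\label{sec:conclusion}

The product of composition mismatch and regime sensitivity decays exponentially in every finite hidden Markov model, although the mismatch itself may persist. It follows that Birch's entropy bounds converge exponentially with no structural assumption. It also follows that Cover's forward problem is solvable over all finite hidden Markov models, with optimal almost sure rate $\ln n\sqrt{\ln\ln n/n}$.

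\appendix
\section{Proofs}\label{app:proofs}

The arguments use three standard facts.

\begin{itemize}[leftmargin=2.6em]
\item[(F1)] \emph{The space $W$ is spanned by the vectors $M_u\one$ with $|u|=k$. It is invariant under each $M_a$, and it contains $\one$ and every $R_E$.}

Indeed, let $W_m$ be the span for words of length $m$. Then $W_m\subseteq W_{m+1}$, since $M_u\one=\sum_aM_{ua}\one$. Also $W_{m+1}=\sum_aM_aW_m$. The sequence is therefore constant from its first repetition, which occurs by $m=k$. If $x\perp W$, the signed measure $\sum_ix_iP_i$ vanishes on cylinders and hence on all events, so $x\perp R_E$. Finally, a nonzero $x\in W$ is not orthogonal to a spanning set of $W$, so $\gamma>0$ by compactness.

\item[(F2)] \emph{Cauchy--Binet.} We have $C(BB')=C(B)C(B')$ and $\|x\wedge y\|\le\|x\|\|y\|$. For row vectors $x,y$ and column vectors $f,g$,
\[
 (x\wedge y)\,C(B)\,(f\wedge g)=(xBf)(yBg)-(xBg)(yBf).
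\]

\item[(F3)] \emph{Semialgebraic sections.} Let $\Theta$ be a semialgebraic set and $\Phi$ a polynomial map. There is a map $\psi:\Phi(\Theta)\to\Theta$ with $\Phi\circ\psi=\mathrm{id}$, together with a partition of $\Phi(\Theta)$ into finitely many locally closed sets, on each of which $\psi$ is the restriction of a $C^1$ map defined on an open set. This is definable choice followed by $C^1$ cell decomposition \citep[Ch.~6, \S1 and Ch.~7, \S3]{vandendries1998}.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:gap} (gap identity)}
\begin{proof}
\textbf{Step 1 (write the gap as a determinant).} The left side equals
\[
 (\alpha M_wR_E)(\beta M_w\one)-(\alpha M_w\one)(\beta M_wR_E).
\]
By (F1), $\Pi$ fixes $R_E$ and $\one$. We may therefore replace $M_w$ by $M_w\Pi$ and apply (F2).

\textbf{Step 2 (multiply).} Invariance of $W$ gives $\Pi M_w\Pi=M_w\Pi$. Hence $M_{vw}\Pi=(M_v\Pi)(M_w\Pi)$, and (F2) gives the second claim.
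\end{proof}

\subsection{Proof of Theorem~\ref{thm:forget} (exponential forgetting)}
\begin{proof}
For $k=1$ the left side is zero, so let $k\ge2$. Put
\[
 S_\ell=\sum_{|w|=\ell}\|C(M_w\Pi)\|^{1/2}.
\]

\textbf{Step 1 (reduce to $S_\ell$).} We have $\|\alpha\wedge\beta\|\le1$ and $\|R_E\wedge\one\|\le k$. Taking the supremum over $E$ in Lemma~\ref{lem:gap} gives
\[
 P_\alpha(w)P_\beta(w)\,\dTV(P_\alpha^w,P_\beta^w)\le k\,\|C(M_w\Pi)\|.
\]
It suffices to show that $S_\ell\le2k\,2^{-\ell/L}$.

\textbf{Step 2 (two general bounds).} The Frobenius norm is submultiplicative, so Lemma~\ref{lem:gap} gives $S_{\ell+m}\le S_\ell S_m$. Let $v_i$ be the $i$th row of $M_w\Pi$. Then $\|v_i\|\le P_i(w)$, and
\[
 \|C(M_w\Pi)\|^{1/2}=\Bigl(\sum_{i<j}\|v_i\wedge v_j\|^2\Bigr)^{1/4}
 \le\Bigl(\sum_i\|v_i\|^2\Bigr)^{1/2}\le\sum_iP_i(w).
\]
Summing over $w$ gives $S_\ell\le k$ for all $\ell\ge0$.

\textbf{Step 3 (the projected mismatch shows within $k$ steps).} If $P_i(w)P_j(w)=0$, then $v_i\wedge v_j=0$. Otherwise write $v_i=P_i(w)\varphi_i\Pi$, where $\varphi_i$ is the composition after $w$ from initial regime $i$. Since $\|\varphi_i\Pi\|\le1$ and $x\wedge y=x\wedge(y-x)$,
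\[
 \|v_i\wedge v_j\|\le P_i(w)P_j(w)\,\|(\varphi_i-\varphi_j)\Pi\|.
\]
Apply the definition of $\gamma$ to the vector $\Pi(\varphi_i-\varphi_j)^\top\in W$, and then use Cauchy--Schwarz:
\[
 \gamma\,\|(\varphi_i-\varphi_j)\Pi\|\le\sum_{|u|=k}|P_i^w(u)-P_j^w(u)|\le\sqrt{8\,\eta_{ij}(w)},
\]
where $\eta_{ij}(w)=1-\sum_{|u|=k}\sqrt{P_i^w(u)P_j^w(u)}\ge0$. Since $\|C(M_w\Pi)\|^{1/2}\le\sum_{i<j}\|v_i\wedge v_j\|^{1/2}$, we obtain
\begin{equation}\label{eq:S}
 S_\ell\le\gamma^{-1/2}\sum_{i<j}\sum_{|w|=\ell}\sqrt{P_i(w)P_j(w)}\,\bigl(8\eta_{ij}(w)\bigr)^{1/4}.
\end{equation}

\textbf{Step 4 (telescope).} Let $\rho^{ij}_\ell=\sum_{|w|=\ell}\sqrt{P_i(w)P_j(w)}\in[0,1]$, and let $\rho_\ell$ be its average over the pairs $i<j$. By the definition of $\eta_{ij}$,
\[
 \sum_{|w|=\ell}\sqrt{P_i(w)P_j(w)}\,\eta_{ij}(w)=\rho^{ij}_\ell-\rho^{ij}_{\ell+k}.
\]
The weights $\binom k2^{-1}\sqrt{P_i(w)P_j(w)}$ have total mass at most one over $(i,j,w)$. H\"older's inequality in \eqref{eq:S} therefore gives
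\[
 S_\ell\le\frac{k^2}{2\sqrt\gamma}\,\bigl(8(\rho_\ell-\rho_{\ell+k})\bigr)^{1/4}.
\]
Put $N=\lceil8k^8/\gamma^2\rceil$. The differences $\rho_\ell-\rho_{\ell+k}$ for $\ell=k,2k,\dots,Nk$ sum to at most one, so one of them is at most $1/N$. For the corresponding length $\ell_0\le L$ we get $S_{\ell_0}\le1/2$.

\textbf{Step 5 (iterate).} By Step~2, $S_\ell\le k\,2^{-\lfloor\ell/\ell_0\rfloor}\le2k\,2^{-\ell/L}$.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:oracle} and~\ref{cor:entropy} (information bounds)}
\begin{proof}
\textbf{Step 1 (a common estimate).} For any initial law $\beta$, use Theorem~\ref{thm:forget}, $\dTV\le\sqrt{\dTV}$ and $\sum_i\sqrt{\beta_i}\le\sqrt k$ to obtain
\begin{equation}\label{eq:common}
 \sum_i\sum_{|w|=\ell}\sqrt{\beta_iP_i(w)P_\beta(w)}\ \dTV(P_i^w,P_\beta^w)\le2k^2\,2^{-\ell/L}.
\end{equation}

\textbf{Step 2 (total variation).} Condition on $X_1^{n-\ell}$, and let $\beta$ be the conditional law of $Z_{n-\ell}$. The conditional expectation in part (a) is
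\[
 \sum_i\sum_{|w|=\ell}\beta_iP_i(w)\,\dTV(P_i^w,P_\beta^w).
\]
Since $\beta_iP_i(w)\le P_\beta(w)$, this is bounded by \eqref{eq:common}.

\textbf{Step 3 (mutual information).} For $x\ge0$ we have $x\ln x-x+1\le|x-1|^{3/2}$. For $x\le1$ this follows from $\ln x\le x-1$, and for $x\ge1$ by integrating $\ln x\le\sqrt{x-1}$.

Let $t_i=\alpha_iP_i(w)/P_\alpha(w)$, so that $P_\alpha^w=\sum_it_iP_i^w$. If $t_i>0$, the density $x=dP_i^w/dP_\alpha^w$ satisfies $|x-1|\le1/t_i$. Hence
\[
 \mathrm{KL}(P_i^w\,\|\,P_\alpha^w)\le t_i^{-1/2}\int|x-1|\,dP_\alpha^w=2t_i^{-1/2}\,\dTV(P_i^w,P_\alpha^w).
\]
The information in part (b) equals $\sum_wP_\alpha(w)\sum_it_i\,\mathrm{KL}(P_i^w\,\|\,P_\alpha^w)$. It is therefore at most twice the left side of \eqref{eq:common} with $\beta=\alpha$.

\textbf{Step 4 (entropy).} Extend the stationary process to negative times, so that $h=H(X_{\ell+1}\mid X_{-\infty}^\ell)$. Dropping $X_{-\infty}^0$ from the condition gives the upper bound. Adding $Z_0$ and using the Markov property gives the lower bound. The difference is $I(Z_0;X_{\ell+1}\mid X_1^\ell)$, which part (b) bounds.
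\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover} (countable covering)}
\begin{proof}
\textbf{Step 1 (fix the zeros).} Fix $k$ and a set of positions $(a,i,j)$. There are countably many such choices. Let $\Theta$ consist of the pairs $(\pi,M)$ in which $M$ is a model with positive entries exactly at these positions, and $\pi$ is a strictly positive stationary vector. This set is semialgebraic. Let $\Phi(\pi,M)=(\pi M_u\one)_{|u|=2k}$.

The value of $\Phi$ determines the observed law. To see this, join two models block-diagonally into one with $2k$ regimes. If their $\Phi$-values agree, then $(\pi,-\pi')$ is orthogonal to $M_u\one$ for all $|u|=2k$. By (F1) it is orthogonal to $M_u\one$ for every $u$.

\textbf{Step 2 (choose Lipschitz pieces).} Take $\psi$ and the partition from (F3). Each point of a cell is the center of a closed ball that meets the cell in a compact set on which $\psi$ is Lipschitz. Countably many such balls cover the cell. Thus $\Phi(\Theta)$ is a countable union of compact sets $Y$ on which $\psi$ is Lipschitz.

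Write $P^{[y]}$ for the law with parameters $\psi(y)$, and put $K_Y=\{P^{[y]}:y\in Y\}$. The map $y\mapsto P^{[y]}$ is $d$-continuous, so $K_Y$ is compact. By Step~1, the sets $K_Y$ obtained from all choices cover $\Sc$.

\textbf{Step 3 (relative accuracy).} On the compact set $\psi(Y)$, the parameters that are not identically zero are bounded away from zero. Their logarithms are therefore Lipschitz functions of $y$, say with constant $b$. Each $P^{[y]}(w)$ is a sum of products of $|w|+1$ such parameters, over a set of regime paths that does not depend on $y$. Hence
\[
 P^{[y]}(w)\le e^{b(|w|+1)\|y-y'\|}\,P^{[y']}(w).
\]
The coordinates of $y$ are probabilities of words of length $2k$, so $\|y-y'\|\le(4|\A|)^k\,d(P^{[y]},P^{[y']})$. Thus (a) holds on $K_Y$ with any constant $c\ge2b(4|\A|)^k$.

\textbf{Step 4 (record the forgetting rate).} Let $P\in\Sc$ be represented by a model with constants $k,L$. Compare both forecasts in $\Gamma_{\ell,m}(P)$ with $P_{Z_{m-\ell}}(\cdot\mid X_{m-\ell+1}^m)$. Apply Corollary~\ref{cor:oracle}(a) with $n=m$ and, using stationarity, with $n=\ell$. This gives
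\[
 \Gamma_{\ell,m}(P)\le8k^2\,2^{-\ell/L}.
\]
So each $P\in\Sc$ satisfies (b) with all sufficiently large constants.

For each positive integer $c$ allowed in Step~3, let $K_{Y,c}$ consist of the $P\in K_Y$ with $\Gamma_{\ell,m}(P)\le c\,2^{-\ell/c}$ for all $m\ge\ell\ge1$. All laws in $K_Y$ have the same possible words, so each $\Gamma_{\ell,m}$ is continuous on $K_Y$. Hence $K_{Y,c}$ is compact. These sets cover $\Sc$, and enumerating the nonempty ones with their constants proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:freq} (frequency estimation)}
\begin{proof}
\textbf{Step 1 (reduce to one class).} Discarding the observations before the entrance time $\tau$ changes all frequencies by $O(\tau/n)$, uniformly in the word. By the strong Markov property, we may assume that $T$ is irreducible, with an arbitrary initial regime.

\textbf{Step 2 (decompose into martingales).} Let $\Fc_t=\sigma(Z_0^t,X_1^t)$. Fix a word $w$ of length $m$, and let $Y_t$ be the indicator of $X_{t+1}^{t+m}=w$. Then
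\[
 Y_t-P_{Z_t}(w)=\sum_{r=1}^m\bigl(\E[Y_t\mid\Fc_{t+r}]-\E[Y_t\mid\Fc_{t+r-1}]\bigr).
\]
For each fixed $r$, the summands form a martingale difference sequence in $t$, bounded by one.

The matrix $I-T$ is invertible on $\{f:\pi f=0\}$. Hence $P_i(w)-P_\pi(w)=g(i)-(Tg)(i)$ for some $g$ with $\max_i|g(i)|\le B/2$, where $B\ge1$ depends only on $T$. It follows that
\[
 \sum_{t=0}^{n-1}\bigl(P_{Z_t}(w)-P_\pi(w)\bigr)
 =\sum_{t=0}^{n-1}\bigl(g(Z_{t+1})-(Tg)(Z_t)\bigr)+g(Z_0)-g(Z_n).
\]
Also $|nF_n(w)-\sum_{t<n}Y_t|\le m$. So $n(F_n(w)-P_\pi(w))$ is a sum of $m+1$ martingales with increments bounded by $B$, plus a remainder of size at most $m+B$.

\textbf{Step 3 (take a union bound).} Put $\lambda_{s,m}^2=4\ln s+2m\ln(2|\A|)$. By the maximal Azuma--Hoeffding inequality, each martingale exceeds $B\lambda_{s,m}2^{s/2}$ in absolute value by time $2^s$ with probability at most $2s^{-2}(2|\A|)^{-m}$. Words of length $m$ account for $(m+1)|\A|^m$ martingales, so these probabilities are summable over all words and all $s\ge2$. By Borel--Cantelli, almost surely, for all large $s$ and $2^{s-1}<n\le2^s$,
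\[
 n\,d(F_n,P_\pi)\le\sup_{m\ge1}2^{-m}\bigl(m+B+(m+1)B\lambda_{s,m}2^{s/2}\bigr)
 =O\bigl(\sqrt{n\ln s}\,\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (main bound)}
\begin{proof}
The hidden chain almost surely enters one of finitely many recurrent classes. Fix such a class $\mathcal R$, with stationary vector $\pi$, and put $\pi_*=\min_{i\in\mathcal R}\pi_i>0$. Restricting the model to $\mathcal R$ shows that $P=P_\pi$ lies in $\Sc$. Let $j$ be the least index with $P\in K_j$. This index is not random. We prove the bound on the event that the chain enters $\mathcal R$.

\textbf{Step 1 (the selected index settles).} By Lemma~\ref{lem:freq}, $d(F_n,P)\le n^{-1/3}$ for all large $n$. Each of the compact sets $K_1,\dots,K_{j-1}$ is at positive distance from $P$. The forecaster therefore selects $j$ at all large times, and
\begin{equation}\label{eq:Qn}
 d(Q_n,P)\le2\,d(F_n,P)=O\bigl(\sqrt{\ln\ln n/n}\,\bigr).
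\end{equation}

\textbf{Step 2 (shorten the past).} Put $m=\lfloor n/2\rfloor$ and $\ell=\lceil3c_j\log_2n\rceil$, with $n$ large enough that $\ell\le m$. Let $G_n=\{Z_{n-m}\in\mathcal R\}$. For $i\in\mathcal R$,
\[
 \Prob_\alpha(Z_{n-m}=i,\ X_{n-m+1}^n=w)\le P_i(w)\le\pi_*^{-1}\,\pi_iP_i(w).
\]
Thus, on $G_n$, the law of $(Z_{n-m},X_{n-m+1}^n)$ is at most $\pi_*^{-1}$ times its stationary law. In particular, the following four forecasts are almost surely defined on $G_n$:
\[
 P_\alpha(\cdot\mid X_1^n),\qquad
 P_{Z_{n-m}}(\cdot\mid X_{n-m+1}^n),\qquad
 P(\cdot\mid X_{n-m+1}^n),\qquad
 P(\cdot\mid X_{n-\ell+1}^n).
\]
Let $\Delta_n$ be the $\ell_1$-distance between the first and the last. We bound the three consecutive distances by Corollary~\ref{cor:oracle}(a) under $\alpha$, by the same corollary under $\pi$, and by Lemma~\ref{lem:cover}(b). This gives
\[
 \E_\alpha[\Delta_n;G_n]\le(1+\pi_*^{-1})\,4k^2\,2^{-m/L}+\pi_*^{-1}c_j\,2^{-\ell/c_j}=O(n^{-3}).
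\]
By Markov's inequality and Borel--Cantelli, the event $G_n\cap\{\Delta_n>1/n\}$ occurs only finitely often. If the chain enters $\mathcal R$, then $G_n$ holds for all large $n$. Hence $\Delta_n\le1/n$ eventually.

\textbf{Step 3 (substitute the estimate).} Let $w=X_{n-\ell+1}^n$, which is possible under $P$ for all large $n$. Apply Lemma~\ref{lem:cover}(a) in both directions to $w$ and $wa$. Then $Q_n(w)>0$, and with $\kappa_n=c_j(2\ell+1)\,d(Q_n,P)$,
\[
 e^{-\kappa_n}P(a\mid w)\le Q_n(a\mid w)\le e^{\kappa_n}P(a\mid w)\qquad(a\in\A).
\]

\textbf{Step 4 (combine).} By \eqref{eq:Qn}, $\kappa_n=O(\eps_n)$. The total error is eventually at most $e^{\kappa_n}-1+1/n=O(\eps_n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (lower bound)}
\begin{proof}
Draw $\theta$ uniformly from $J$. By Fubini's theorem, it suffices to prove the claim almost surely under the joint law. For large integers $s$, put
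\[
 n_s=2^{s^2},\qquad \ell_s=\lfloor s^2/12\rfloor,\qquad \delta_s=\sqrt{\frac{\ln s}{28\,n_s}} .
\]

\textbf{Step 1 (turn the forecaster into an estimator).} For $t\in J$, let
\[
 e_s(t)=\max_{n_s/2<n\le n_s}\bigl|\widehat p(\#\mid X_1^n)-P^{(t)}(\#\mid X_1^n)\bigr|.
\]
This function is continuous in $t$. Let $\widehat\theta_s$ be its smallest minimizer, which is a function of $X_1^{n_s}$. Throughout this time range, the forecasts of $\#$ under $\widehat\theta_s$ and under $\theta$ differ by at most $2e_s(\theta)$.

\textbf{Step 2 (a balanced word magnifies errors).} By \eqref{eq:hard}, the composition after any occurrence of $\#$ is $(\frac12,\frac12)$. After a history ending in $\#\sa^q\sbb^{\ell_s}$, the log-odds of regime $1$ under parameter $t$ are therefore
\[
 \lambda(t)=q\ln(3t)+\ell_s\ln\bigl(3(1-t)\bigr).
\]
The next symbol is $\#$ with probability $\frac12-\frac14\sigma(\lambda(t))$, where $\sigma(x)=e^x/(1+e^x)$. Choose
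\[
 q=\Bigl\lfloor\frac{-\ell_s\ln(3(1-\theta))}{\ln(3\theta)}\Bigr\rfloor .
\]
On $J$ we have $0<-\ln(3(1-\theta))<\ln(3\theta)<1$. Hence $0\le q\le\ell_s$ and $|\lambda(\theta)|\le1$. For all $t\in J$,
\[
 \lambda'(t)=\frac qt-\frac{\ell_s}{1-t}\le\frac43\ell_s-4\ell_s\le-2\ell_s .
\]
The function $\sigma$ is increasing, and $\sigma'\ge1/10$ on $[-2,2]$. After this word, the forecasts under $t$ and $\theta$ thus differ by at least $\frac1{40}\min(1,2\ell_s|t-\theta|)$.

\textbf{Step 3 (the word occurs).} Condition on $\theta$, so that the word is fixed. Every symbol has probability at least $1/8$ in either regime. Given any past, the word therefore appears next with probability at least $8^{-(2\ell_s+1)}\ge n_s^{-1/2}/8$. The range $(n_s/2,n_s]$ contains at least a constant times $n_s/\ln n_s$ disjoint slots of length $2\ell_s+1$. The probability that the word is absent from all of them is at most $\exp(-c'\sqrt{n_s}/\ln n_s)$ for some $c'>0$, which is summable. With Steps~1 and~2, almost surely for all large $s$,
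\begin{equation}\label{eq:magnify}
 2e_s(\theta)\ge\tfrac1{40}\min\bigl(1,\,2\ell_s|\widehat\theta_s-\theta|\bigr).
\end{equation}

\textbf{Step 4 (reduce to coin tosses).} The matrices $M_\sa+M_\sbb$ and $M_\#$ do not depend on $\theta$. Hence neither does the joint law of the regime path and the positions of $\#$. Let $U$ consist of these data and an independent sequence of fair coins. Given $\theta$, let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(\theta)$ variables, with $U$ independent of $(\theta,\xi)$. At a time $t$ without $\#$, choose between $\sa$ and $\sbb$ by a fair coin in regime $0$ and by $\xi_t$ in regime $1$. This generates $P^{(\theta)}$, and it makes $\widehat\theta_s$ measurable with respect to the $\sigma$-field $\Gc_s$ generated by $U$ and $\xi_1^{n_s}$.

\textbf{Step 5 (posterior spread).} Let $\mu_s$ be the mean of $\xi_1^{n_s}$. Given $\Gc_s$, the density of $\theta$ on $J$ is proportional to $\exp(-n_s\,\mathrm{kl}(\mu_s,t))$, where $\mathrm{kl}$ is the binary relative entropy. Pinsker's inequality and the $\chi^2$ bound give
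\[
 2(t-\mu_s)^2\le\mathrm{kl}(\mu_s,t)\le\frac{(t-\mu_s)^2}{t(1-t)}\le7(t-\mu_s)^2\qquad(t\in J).
\]
The normalizing integral is therefore at most $2/\sqrt{n_s}$. Almost surely $\mu_s$ converges to an interior point of $J$, so $[\mu_s-2\delta_s,\mu_s+2\delta_s]\subseteq J$ for large $s$. One of the intervals $[\mu_s-2\delta_s,\mu_s-\delta_s]$ and $[\mu_s+\delta_s,\mu_s+2\delta_s]$ is at distance at least $\delta_s$ from $\widehat\theta_s$. Hence, almost surely for all large $s$,
\[
 \Prob\bigl(|\theta-\widehat\theta_s|\ge\delta_s\mid\Gc_s\bigr)
 \ge\tfrac12\sqrt{n_s}\,\delta_s\,e^{-28n_s\delta_s^2}
 =\frac1{2s}\sqrt{\frac{\ln s}{28}}\ \ge\ \frac1s .
\]

\textbf{Step 6 (large errors recur).} Let $\nu_s$ be the mean of the $\xi_t$ with $n_s<t\le n_{s+1}$. There are at least $4^sn_s$ of them, so Chebyshev's inequality gives
\[
 \Prob\bigl(|\nu_s-\theta|>\delta_s/4\mid\theta,\Gc_s\bigr)\le\frac{112}{4^s\ln s}.
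\]
In particular, $|\nu_s-\theta|\le\delta_s/4$ for all large $s$, almost surely.

The event $E_s=\{|\nu_s-\widehat\theta_s|\ge3\delta_s/4\}$ belongs to $\Gc_{s+1}$. By Step~5 and the last display, $\Prob(E_s\mid\Gc_s)\ge1/(2s)$ for all large $s$, almost surely. L\'evy's conditional Borel--Cantelli lemma shows that $E_s$ occurs infinitely often. Hence $|\widehat\theta_s-\theta|\ge\delta_s/2$ infinitely often.

\textbf{Step 7 (combine).} Since $\ell_s\delta_s\to0$, \eqref{eq:magnify} gives $e_s(\theta)\ge\ell_s\delta_s/80$ infinitely often. For large $s$ we have $\ell_s\ge(\ln n_s)/12$ and $\ln\ln n_s\le2\ln s$, so $\ell_s\delta_s\ge\eps_{n_s}/(12\sqrt{56})$. Finally, $\eps_n\le\sqrt2\,\eps_{n_s}$ for $n_s/2<n\le n_s$. This proves the claim with an absolute constant $c$.
\end{proof}

\end{document}
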